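# How Small Can a Segment-Dense Set Be? Sharp Bounds on Dimension and Smoothness in ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense pseudomonotonicity requires an inequality only at the points of a segment-dense set. We determine how small such a set can be in a convex set $K\subseteq\mathbb R^n$, $n\ge2$, with nonempty interior. Numbers $0\le h\le\rho\le n$ are the Hausdorff and packing dimensions of a segment-dense subset of $K$ if and only if $h+\rho\ge n-1$. We also find the exact range when segment density must pass to all convex subsets of dimension at least $s$. For integers $k\ge1$ and $1\le m\le n-1$, some segment-dense subset of $K$ lies in countably many $m$-dimensional $C^k$ submanifolds if and only if $(k+1)m>k(n-1)$.

*2020 Mathematics Subject Classification.* Primary 28A78; Secondary 49J40, 58K05, 52A20.

*Keywords.* Segment-dense sets, Dense pseudomonotonicity, Packing dimension, Multisecant lines, Sard's theorem.

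## 1. Introduction

Segment-dense sets were introduced by Luc [10] to weaken the monotonicity assumptions in existence theorems for variational inequalities. They were later used for weighted quasi-variational inequalities [3], nonsmooth variational-like inequalities [2], and, by Alshahrani [1], nonsmooth quasi-variational-like inequalities. In these works pseudomonotonicity is assumed only on a set $K_0\subseteq K$ which accumulates at each point of $K$ along some segment. László and Viorel [9] compared this notion with other kinds of density and gave dense sets which are not segment-dense. The question of how small $K_0$ can be does not seem to have been raised.

A moving constraint $A(x)\subseteq K$ leads to a second question. The proof of [1, Lemma 4.1] uses the segment density of $K_0\cap A(x)$ in $A(x)$. This is not automatic: an open square is segment-dense in its closure but misses every side. We therefore also ask how large $K_0$ must be for segment density to be inherited.

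Related questions occur in geometric measure theory, where it is standard to obtain lower bounds from the fact that two points determine a line; see, for instance, [5, Remark 5]. Fraser [8] found the sharp bound $\max\{s,t/2\}$ for the packing dimension version of the $(s,t)$-Furstenberg problem. There the family of lines need only have a prescribed packing dimension, whereas our lines must pass through every point. In algebraic geometry, Ran [12] proved that the $(m+2)$-secant lines of a smooth $m$-dimensional complex projective variety fill a set of dimension at most $m+1$. This suggests that the obvious segment-dense set, a dense countable family of parallel hyperplanes, has the least possible dimension.

We show that this is true for unions of $C^\infty$ manifolds but false in general. The least packing dimension is $(n-1)/2$, and the Hausdorff dimension can be zero. For countable unions of $C^k$ manifolds the least dimension is
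$$\left\lfloor \frac{k(n-1)}{k+1}\right\rfloor+1 .$$
The lower bound combines the degree count familiar from secant lemmas with Federer's form of Sard's theorem. The constructions use two classical ideas: digit sets whose rational combinations stay small, as in Erdős and Volkmann [6], and functions which are flat on a fractal set but take many values there, as in Whitney [15].

Section 2 contains the definitions and the results we quote. Section 3 gives the lower bounds. In Section 4 we construct sets attaining them and prove the two main theorems. Section 5 contains some final comments.

## 2. Notation, Background and Formulations

Throughout, $n\ge2$, $d=n-1$, and $K\subseteq\mathbb R^n=\mathbb R\times\mathbb R^d$ is convex with nonempty interior. Manifolds are second countable. Hausdorff measure is denoted by $\mathcal H^t$, and Hausdorff and packing dimension by $\dim_H$ and $\dim_P$.

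**Definition 2.1.** [10] A subset $K_0$ of a convex set $A$ is *segment-dense* in $A$ if every $x\in A$ is a cluster point of $[x,x_0]\cap K_0$ for some $x_0\in K_0$.

**Definition 2.2.** Let $s\in\{1,\dots,n\}$. A set $K_0\subseteq K$ is *$s$-hereditary* if $K_0\cap A$ is segment-dense in $A$ for every convex $A\subseteq K$ of dimension at least $s$.

**Definition 2.3.** A set $G\subseteq\mathbb R^n$ is *directionally dense* if, for every $x\in\mathbb R^n$, there is a dense set of vectors $v\in\mathbb R^n$ such that $\{\lambda:x+\lambda v\in G\}$ is dense in $\mathbb R$.

**Remark 2.4.** If $G$ is directionally dense, then $G\cap A$ is segment-dense in every convex set $A$ with nonempty interior. Indeed, given $x\in A$, choose $v\neq0$ as above with $x+v\in\operatorname{int}A$.

The following facts hold for arbitrary subsets of Euclidean spaces; see [7, 11, 13].

**Lemma 2.5.**

(i) *Both dimensions are monotone and countably stable, and locally Lipschitz maps do not increase them. Moreover, $\dim_H\le\dim_P$.*

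(ii) *The Hausdorff dimension of a bounded set is at most its lower box dimension. The number $\dim_PE$ is the infimum of those $t$ for which $E$ is covered by countably many bounded sets of upper box dimension at most $t$.*

(iii) *$\dim_H(E\times F)\le\dim_HE+\dim_PF$ and $\dim_P(E\times F)\le\dim_PE+\dim_PF$.*

(iv) *If $E\subseteq\mathbb R^s\times\mathbb R^{n-s}$, $t>n-s$ and $\mathcal H^t(E)=0$, then the section $E_w=\{y:(y,w)\in E\}$ is $\mathcal H^{t-n+s}$-null for almost every $w$.*

**Lemma 2.6.** [7, Theorem 3.4.3] *Let $N>\nu\ge0$ and $k\geq1$ be integers, and let $F$ be a $C^k$ map from an open subset of $\mathbb R^N$ to $\mathbb R^n$. Then the image of $\{\operatorname{rank}DF\le\nu\}$ is $\mathcal H^{\nu+(N-\nu)/k}$-null.*

The next lemma is Whitney's extension theorem for a jet whose derivatives of orders $1,\dots,k$ vanish.

**Lemma 2.7.** [14] *Let $k\ge1$ be an integer and $\gamma>k$. If $E\subseteq\mathbb R^m$ is bounded and $\psi:E\to\mathbb R^{n-m}$ satisfies $|\psi(u)-\psi(\tilde u)|\le C|u-\tilde u|^\gamma$, then $\psi$ extends to a $C^k$ map on $\mathbb R^m$.*

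## 3. Necessary Conditions

**Proposition 3.1.** *If $K_0$ is segment-dense in $K$, then $\dim_HK_0+\dim_PK_0\ge n-1$.*

*Proof.* Every point of $K$ lies on a line through two distinct points of $K_0$. Hence $K$ is contained in the image of $K_0\times K_0\times\mathbb R$ under $(y,z,\lambda)\mapsto y+\lambda(z-y)$. Apply Lemma 2.5(i) and (iii). □

**Proposition 3.2.** *If $K_0$ is $s$-hereditary, $h=\dim_HK_0$ and $\rho=\dim_PK_0$, then $h\ge n-s$ and $h+\rho\ge2n-s-1$.*

*Proof.* We may assume $s<n$. Take a cube $Q'\times Q''\subseteq K$ with $Q'\subseteq\mathbb R^s$, and let $E=K_0\cap(Q'\times Q'')$. For each $w\in Q''$, the set $E_w$ is segment-dense in $Q'$. Thus $E$ projects onto $Q''$, and $h\ge n-s$. Also,
$$\dim_HE_w+\dim_PE_w\ge s-1 \tag{1}$$
by Proposition 3.1, the case $s=1$ being trivial. Lemma 2.5(iv) gives $\dim_HE_w\le h-n+s$ for almost every $w$.

Let $t>\rho$. Cover $E$ by countably many sets $F$, each meeting $O(2^{jt})$ half-open dyadic cubes of side $2^{-j}$. For one such $F$, let $n_j(w)$ count those of its cubes which meet $\mathbb R^s\times\{w\}$. Then $\int n_j=O(2^{j(t-n+s)})$, so
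$$\sum_j j^{-2}2^{-j(t-n+s)}n_j(w)<\infty$$
for almost every $w$. For these $w$, the upper box dimension of $F_w$ is at most $t-n+s$. It follows that $\dim_PE_w\le\rho-n+s$ almost everywhere. Substitution in (1) completes the proof. □

A line is an *$(m+2)$-secant* of a set if it contains at least $m+2$ distinct points of that set. We need a version of Ran's lemma for finite smoothness.

**Proposition 3.3.** *Let $m,k\ge1$ be integers, and let $S\subseteq\mathbb R^n$ be a countable union of images of $C^k$ maps defined on open subsets of $\mathbb R^m$. Then the union of the $(m+2)$-secants of $S$ is $\mathcal H^{m+1+m/k}$-null.*

*Proof.* Write the given maps as $\varphi=(\varphi_0,\varphi_1):U_\varphi\to\mathbb R\times\mathbb R^d$. After permuting coordinates, it suffices to treat lines of the form
$$\ell(a,b)=\{(t,a+tb):t\in\mathbb R\}.$$
We prove the following claim by induction on $N\le2m$.

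*If $M$ is an $N$-dimensional $C^k$ manifold and $a,b:M\to\mathbb R^d$ are $C^k$, then the union of those lines $\ell(a(z),b(z))$, $z\in M$, which are $(m+2)$-secants of $S$ is $\mathcal H^{m+1+m/k}$-null.*

For $N\le m$ the union has dimension at most $m+1$, so the claim holds. Let $N>m$ and put
$$Z=\{z\in M:\operatorname{rank}(Da(z)+tDb(z))\le m\ \text{ for all }t\in\mathbb R\}.$$
The map $(z,t)\mapsto(t,a(z)+tb(z))$ has rank at most $m+1$ on $Z\times\mathbb R$. By Lemma 2.6, the image of this set is $\mathcal H^{m+1+(N-m)/k}$-null. This suffices for $z\in Z$, since $N-m\le m$.

Suppose that $z\notin Z$ and that its line is an $(m+2)$-secant. Some minor of order $m+1$ of $Da(z)+tDb(z)$ is a nonzero polynomial in $t$ of degree at most $m+1$. The $m+2$ points on the line have distinct first coordinates. Hence one of them, say $\varphi(u)$, satisfies
$$\operatorname{rank}\big(Da(z)+\varphi_0(u)Db(z)\big)\ge m+1 .$$
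Consider the map $\Phi(z,u)=a(z)+\varphi_0(u)b(z)-\varphi_1(u)$ on $M\times U_\varphi$. For some set $I$ of $m+1$ of its components, our point $(z,u)$ belongs to
$$M_{\varphi,I}=\{\Phi_I=0,\ \operatorname{rank}D\Phi_I=m+1\}.$$
This is a $C^k$ manifold of dimension $N+m-(m+1)=N-1$. There are countably many pairs $(\varphi,I)$, and the induction hypothesis applies to each, with $a,b$ composed with the projection to $M$. The claim follows.

Finally, for two of the given maps $\varphi,\tilde\varphi$, possibly equal, apply the claim to the lines through $\varphi(u)$ and $\tilde\varphi(\tilde u)$. They are parametrized in a $C^k$ way by the open set $\{\varphi_0(u)\ne\tilde\varphi_0(\tilde u)\}\subseteq\mathbb R^{2m}$. □

## 4. Existence Results

For $j\ge1$ put $\nu_j=4^j$ and $N_j=2^{\nu_j}$. Define the compact set
$$\Theta=\Big\{\sum_{j\ge1}2^{-l_j}:\ l_j\in\mathbb Z,\ \nu_j-2\le l_j\le2\nu_j-2\Big\}.$$
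Let $T$ be the set of $\tau\in[0,1]$ such that, for every $j\ge1$ and $z\in\mathbb R$, there are integers $a,b$ with
$$0\le b\le2N_j,\qquad |z-a-\tau b|\le 8/N_j. \tag{2}$$
The first lemma will allow us to reach every point of $\mathbb R^n$, whatever the Diophantine properties of its first coordinate.

**Lemma 4.1.** *The set $\Theta$ has upper box dimension zero, $T$ is compact and contains no rational number, and $\mathbb R=\Theta+\mathbb Z+T$.*

*Proof.* There are $2^{O(j^2)}$ choices of $l_1,\dots,l_j$, and the remaining terms sum to at most $8/N_{j+1}\le N_j^{-2}$. Since $\nu_{j+1}=4\nu_j$ and $j^2=o(\nu_j)$, the first assertion follows. For fixed $j$ and $z$, solvability of (2) is a closed condition on $\tau$. Moreover, $\mathbb Z+\tau\mathbb Z$ is dense for $\tau\in T$. This proves the second assertion.

Given $t\in\mathbb R$, put $\tau_0=t$. Suppose that $\tau_{j-1}$ is defined, and write $N=N_j$. By Dirichlet's theorem there are coprime integers $p,q$ with $1\le q\le N$ and $|q\tau_{j-1}-p|<1/N$. Set
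$$l_j=\nu_j-2+\lceil\log_2q\rceil,\qquad \tau_j=\tau_{j-1}-2^{-l_j}.$$
Then $l_j$ is in the allowed range and $2/N<q2^{-l_j}\le4/N$. Hence $q\tau_j=p-\xi$ with $1/N<\xi<5/N$.

Write any $z\in\mathbb R$ as $c/q-w$, with $c\in\mathbb Z$ and $0\le w<1/q$. Choose $0\le b_0<q$ with $pb_0\equiv c\pmod q$, and let $b=b_0+q\lfloor w/\xi\rfloor$. Then $0\le b\le2N$ and
$$\tau_jb\equiv c/q-\xi\big(\lfloor w/\xi\rfloor+b_0/q\big)\pmod1 .$$
So $\tau_jb$ is within $5/N$ of $z$ modulo $1$. Replacing $\tau_j$ by $\tau_\infty=t-\sum_i2^{-l_i}$ adds an error of at most $2/N$. Thus the fractional part of $\tau_\infty$ belongs to $T$. □

Call a bounded set $\mathcal L\subseteq\Theta\times\mathbb R^d\times\mathbb R^d$ a *covering family* if, for all $\theta\in\Theta$, $\tau\in T$ and $z\in\mathbb R^d$, there is $(\theta,a,b)\in\mathcal L$ with $z-a-\tau b\in\mathbb Z^d$. For $r\in\mathbb Q$ put
$$F_r=\{(\theta,a+rb):(\theta,a,b)\in\mathcal L\}.$$

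**Lemma 4.2.** *If $\mathcal L$ is a covering family, then*
$$G=\mathbb Q^n+\bigcup_{r\in\mathbb Q}\ \bigcup_{\varepsilon\in\mathbb Q,\ \varepsilon>0}\{(\theta,\varepsilon y):(\theta,y)\in F_r\}$$
*is directionally dense.*

*Proof.* Let $x=(t,z)$, and write $t=\theta+t_0+\tau$ with $\theta\in\Theta$, $t_0\in\mathbb Z$ and $\tau\in T$. Given $v\in\mathbb Q^d$ and a rational $\varepsilon>0$, choose $(\theta,a,b)\in\mathcal L$ and $w\in\mathbb Z^d$ with $(z-\tau v)/\varepsilon=w+a+\tau b$. The line
$$\lambda\mapsto(t_0+\lambda,\ \lambda v+\varepsilon w)+(\theta,\ \varepsilon(a+\lambda b))$$
passes through $x$ at $\lambda=\tau$ and lies in $G$ for every rational $\lambda$. Its direction is $(1,v+\varepsilon b)$. As $\mathcal L$ is bounded, the nonzero multiples of these directions are dense in $\mathbb R^n$. □

We next fix a sequence of scales. Divide the *steps* $i=1,2,\dots$ into consecutive *stages*, stage $j$ having $j!$ steps. When discussing step $i$, we write $j$ for its stage, $\nu=\nu_j$ and $N=N_j$. Put
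$$P_0=0,\qquad P_i=P_{i-1}+2\nu-3,\qquad \delta_i=2^{-P_i}=8\delta_{i-1}/N^2 .$$
Then $\nu=o(P_i)$ and $P_{i+1}/P_i\to1$. If $i$ is the last step of a stage, the earlier stages contribute $o(P_i)$ to $P_i$. For $(a,b)\in\mathbb R^2$, write $\pi_t(a,b)=a+tb$.

**Lemma 4.3.** *For $0\le\alpha\le1/2$ there is a compact set $L_\alpha\subseteq\mathbb R^2$ such that*

(i) *$[-1,1]\subseteq\pi_\tau(L_\alpha)$ for every $\tau\in T$;*

(ii) *for every $r\in\mathbb Q$, the set $\pi_r(L_\alpha)$ has lower box dimension at most $\alpha$ and upper box dimension at most $1-\alpha$.*

*Proof.* Choose rationals $r_j$, with every rational occurring infinitely often, such that
$$(j+1)^{-1}\le|\tau-r_j|\le j+1\qquad\text{for all }\tau\in T.$$
This is possible because the value $2$ is always allowed and, by Lemma 4.1, each rational is allowed for large $j$.

The $l$th step of a stage has type I if $\lfloor2\alpha l\rfloor>\lfloor2\alpha(l-1)\rfloor$, and type II otherwise. Define
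$$D_i=\begin{cases}\dfrac{\delta_{i-1}}N\,\big(\mathbb Z\cap[-4N,4N]\big)^2&\text{in type I},\\[2mm] \Big\{(-r_jc,\,c):\ c\in\dfrac{\delta_i}{j+1}\mathbb Z,\ |c|\le(j+1)\delta_{i-1}\Big\}&\text{in type II}.\end{cases}$$
Elements of $D_i$ have norm $O(j^2\delta_{i-1})$. Hence $L_\alpha=\sum_iD_i$ is compact, and the terms after step $i$ sum to $O(j^2\delta_i)=2^{-(1-o(1))P_i}$.

Let $\tau\in T$ and $|z|\le\delta_{i-1}$. We show that some point of $\pi_\tau(D_i)$ is within $\delta_i$ of $z$. In type I, apply (2) to $Nz/\delta_{i-1}$ and note that $|a|\le3N+1$. In type II, obtain $c$ by rounding $z/(\tau-r_j)$ toward zero. Repeating this with the successive remainders proves (i).

Fix $r\in\mathbb Q$. The number $\log_2\#\pi_r(D_i)$ is at most $\nu+O_r(1)$ in type I and at most $2\nu+O(j)$ in type II. Exactly $\lfloor2\alpha l\rfloor$ of the first $l$ steps of a stage have type I. The rounding errors over all stages up to $j$ total $O(\nu_j)=o(P_i)$. Therefore
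$$\log_2\#\pi_r(D_1+\dots+D_i)\le(1-\alpha+o(1))P_i .$$
With the tail estimate and $P_{i+1}/P_i\to1$, this bounds the upper box dimension.

If $r_j=r$, then $\pi_r(D_i)=\{0\}$ for every step of type II in stage $j$. At the ends of these stages the last bound improves to $(\alpha+o(1))P_i$, which bounds the lower box dimension. □

We can now describe all possible dimensions.

**Theorem 4.4.** *Let $K\subseteq\mathbb R^n$, $n\ge2$, be convex with nonempty interior, and let $0\le h\le\rho\le n$.*

(a) *There is a segment-dense $K_0\subseteq K$ with $\dim_HK_0=h$ and $\dim_PK_0=\rho$ if and only if $h+\rho\ge n-1$.*

(b) *For $s\in\{1,\dots,n\}$, there is an $s$-hereditary $K_0\subseteq K$ with these dimensions if and only if $h\ge n-s$ and $h+\rho\ge2n-s-1$.*

*In both cases $K_0$ can be chosen as the intersection of $K$ with a $\sigma$-compact set.*

*Proof.* Necessity was proved in Propositions 3.1 and 3.2. Sufficiency in (a) follows from (b) with $s=n$, so we consider (b).

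Suppose that $s\ge2$, and put $\alpha=\min\{1/2,\ (h-n+s)/(s-1)\}$. By Lemma 4.3, the triples $(\theta,a,b)$ with $\theta\in\Theta$ and $(a_\mu,b_\mu)\in L_\alpha$ for $1\le\mu\le s-1$ form a covering family for $\mathbb R^s$. Here $F_r=\Theta\times\pi_r(L_\alpha)^{s-1}$. The last $s-1$ factors are equal, so they are small at the same scales. Lemmas 4.1–4.3 thus give a $\sigma$-compact, directionally dense $G\subseteq\mathbb R^s$ with
$$\dim_HG\le\alpha(s-1)\le h-n+s,\qquad \dim_PG\le(1-\alpha)(s-1)\le\rho-n+s .$$
For $s=1$, take $G=\mathbb Q$.

Let $\widehat G$ be the union of the preimages of $G$ under all coordinate projections $\mathbb R^n\to\mathbb R^s$. By Lemma 2.5, $\dim_H\widehat G\le h$ and $\dim_P\widehat G\le\rho$.

Let $A\subseteq K$ be convex of dimension at least $s$, and let $x\in A$. Choose an $s$-simplex in $A$ containing $x$. Some coordinate projection maps its affine hull bijectively onto $\mathbb R^s$. Applying Remark 2.4 to the projected simplex and pulling back, we obtain the required segment at $x$. Hence $K\cap\widehat G$ is $s$-hereditary.

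To make the dimensions exact, add a compact subset of $K$ of Hausdorff dimension $h$ and packing dimension $\rho$. For example, take a similar copy of the set of points of $[0,1]^n$ whose binary digits vanish outside a set of positions of lower density $h/n$ and upper density $\rho/n$; see [4, Chapters 1 and 2]. □

For $\alpha=1/2$, the construction leaves about half of the binary positions of each coordinate unused. We now use these positions in $m$ of the coordinates to store the digits of all the others. The other coordinates then become flat functions of the chosen $m$.

**Theorem 4.5.** *Let $K\subseteq\mathbb R^n$ be convex with nonempty interior, and let $k\ge1$ and $1\le m\le n-1$ be integers. The following are equivalent.*

(a) *Some segment-dense subset of $K$ is covered by countably many images of $C^k$ maps defined on open subsets of $\mathbb R^m$.*

(b) *Some countable union of $m$-dimensional embedded $C^k$ submanifolds of $\mathbb R^n$ is directionally dense.*

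(c) *$(k+1)m>k(n-1)$.*

*Proof.* Remark 2.4 shows that (b) implies (a). Under (a), every point of $K$ lies on an $(m+2)$-secant of the union of the images. Since $K$ has positive volume, Proposition 3.3 gives $m+1+m/k>n$, which is (c).

Assume (c). If $m=d$, take $\mathbb Q\times\mathbb R^d$. Otherwise choose
$$k<\gamma<\frac m{d-m}.$$
By Lemma 4.2, it suffices to construct a covering family for which each $F_r$ lies in finitely many $m$-dimensional $C^k$ graphs.

*Step 1: configurations and words.* A *configuration* consists of a sequence $(l_j)$ as in the definition of $\Theta$, together with integers $a_{i\mu},b_{i\mu}\in[-4N,4N]$ for every step $i$ and every $1\le\mu\le d$. It determines
$$\theta=\sum_j2^{-l_j},\qquad (a_\mu,b_\mu)=\sum_i2^{-P_{i-1}-\nu}(a_{i\mu},b_{i\mu}).$$
The pairs of this form are exactly the points of $L_{1/2}$.

We record $\theta$ and the coordinates $\mu>m$ in the following *words*.

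| Word | Value | Length | Depth |
|---|---|---|---|
| one for each $i$ and each $\mu>m$ | $(a_{i\mu}+4N,\ b_{i\mu}+4N)$ | $\nu+4$ | $P_{i-1}$ |
| one for each $j$ | $(l_j,0)$ | $2j+1$ | $\nu_j$ |

The value of a word of length $\lambda$ is a pair of integers in $[0,2^\lambda)$. Fix an ordering of the words by nondecreasing depth. Their lengths tend to infinity. The words of depth at most $P$ have total length
$$\Big(\frac{d-m}2+o(1)\Big)P, \tag{3}$$
since those of the second kind contribute only $O(\log^2P)$.

*Step 2: storing the words.* Let
$$W_i=\{e\in\mathbb Z:\ P_{i-1}+\nu+j<e\le P_i-j\},$$
which has $\max\{0,\nu-3-2j\}$ elements. The *cells* of step $i$ are the pairs $(\mu,e)$ with $\mu\le m$ and $e\in W_i$. Order all cells first by $i$, then by $\mu$, then by $e$. The first $i$ steps contain $(m/2+o(1))P_i$ cells.

Take the words in order. To a word of length $\lambda$ assign the next $\lambda$ cells, and leave the following $\lceil\sqrt\lambda\,\rceil$ cells unused. This assignment does not depend on the configuration. Counting the unused cells does not change (3), because the lengths tend to infinity. Since $\gamma(d-m)<m$ and $P_{i+1}/P_i\to1$, for all large $i$,
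$$\text{every word of depth at most }\gamma P_{i+1}\text{ lies in the cells of the first }i\text{ steps.} \tag{4}$$

Write the two $\lambda$-digit binary expansions of each word into its cells, most significant digit first. Each cell then holds a pair of bits $\beta(\mu,e)$, with $(0,0)$ in unused cells. Put
$$(a'_\mu,b'_\mu)=\sum_e2^{-e}\beta(\mu,e)\quad(\mu\le m),\qquad (a'_\mu,b'_\mu)=(0,0)\quad(\mu>m).$$
Let $\mathcal L$ consist of the triples $(\theta,a+a',b+b')$ arising from all configurations.

This bounded set is a covering family. Given $\theta,\tau,z$, choose $(l_j)$ representing $\theta$. By Lemma 4.3(i), choose the digits with $\mu>m$ so that $a_\mu+\tau b_\mu\equiv z_\mu\pmod1$. These choices determine $a'$ and $b'$. Then choose the digits with $\mu\le m$ so that
$$a_\mu+\tau b_\mu\equiv z_\mu-a'_\mu-\tau b'_\mu\pmod1.$$

*Step 3: reading the digits at a rational parameter.* Fix $r=p/q$ with $q\ge1$. A configuration gives the point $(\theta,\ a+a'+r(b+b'))$ of $F_r$. Let $u\in\mathbb R^m$ consist of its coordinates with $1\le\mu\le m$. Let $y\in\mathbb R^{n-m}$ consist of $\theta$ and the coordinates with $\mu>m$.

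For $\mu\le m$, define the *blocks* of step $i$ to be the following intervals of integers:

- the interval $(P_{i-1},P_{i-1}+\nu]$;
- each nonempty set of positions occupied by a single word in $\{\mu\}\times W_i$.

For fixed $\mu$ the blocks are disjoint. The gaps between consecutive blocks tend to infinity, because of the margins in $W_i$ and the unused cells between words.

A block $B=(f_B,e_B]$ contributes $2^{-e_B}(a_B,b_B)$ to $(a_\mu+a'_\mu,\ b_\mu+b'_\mu)$, where $a_B,b_B$ are integers of absolute value at most $4\cdot2^{e_B-f_B}$. Thus
$$qu_\mu=\sum_B\kappa_B2^{-e_B},\qquad \kappa_B=qa_B+pb_B\in\mathbb Z .$$
If $B^+$ is the block following $B$, then
$$\sum_{B'\text{ after }B}|\kappa_{B'}|2^{-e_{B'}}\le8(q+|p|)2^{-f_{B^+}}\le\tfrac14\,2^{-e_B}. \tag{5}$$
The last inequality holds outside a finite set of blocks, which depends on $r$ but not on the configuration. Divide the configurations into finitely many classes according to the values of $\kappa_B$ on these exceptional blocks, for all $\mu\le m$.

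Consider two configurations in one class, with points $(u,y)$ and $(\tilde u,\tilde y)$. If $B$ is the first block of coordinate $\mu$ with $\kappa_B\ne\tilde\kappa_B$, then (5) gives $|u_\mu-\tilde u_\mu|\ge2^{-e_B}/(2q)$. Consequently,
$$2q|u-\tilde u|<2^{-P_i}\quad\Longrightarrow\quad \kappa_B=\tilde\kappa_B\ \text{ for all blocks of the first }i\text{ steps.} \tag{6}$$

*Step 4: flatness.* The value $(w_1,w_2)$ of a word is a linear combination of the pairs $(a_B,b_B)$ of its blocks, with fixed powers of two as coefficients. Hence the numbers $\kappa_B$ of these blocks determine $qw_1+pw_2$. This number in turn determines $a_{i\mu}+rb_{i\mu}$ or $l_j$, according to the kind of word, and so determines the contribution of that word to $y$. The words of depth greater than $P$ contribute $O_r(2^{-P})$ to $y$ altogether.

By (4) and (6), for large $i$ the inequality $2q|u-\tilde u|<2^{-P_i}$ therefore implies
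$$|y-\tilde y|\le C_r2^{-\gamma P_{i+1}} .$$
In particular, $u=\tilde u$ implies $y=\tilde y$. If $|u-\tilde u|$ is small and positive, choose $i$ with $2^{-P_{i+1}}\le2q|u-\tilde u|<2^{-P_i}$ to obtain
$$|y-\tilde y|\le C'_r|u-\tilde u|^\gamma .$$
Since $F_r$ is bounded, this holds for all pairs in the class after enlarging $C'_r$. By Lemma 2.7, the points of each class lie on the graph of a $C^k$ map $\mathbb R^m\to\mathbb R^{n-m}$. This proves (b). □

**Corollary 4.6.** *For $n\ge4$, some countable union of $C^{n-3}$ submanifolds of codimension two is segment-dense in $\mathbb R^n$. No countable union of $C^{n-2}$ submanifolds of codimension two is segment-dense in $\mathbb R^n$.*

*Proof.* For $m=n-2$, condition (c) reads $k<n-2$. □

**Remark 4.7.** The directionally dense sets above suffice for the usual Minty argument. Let $g:K\times\mathbb R^n\to\mathbb R$ be continuous and positively homogeneous in its second argument. Fix $x\in K$, and assume that $\lambda\mapsto g(x+\lambda v;v)$ is upper semicontinuous at $0^+$ for each $v\in K-x$. If $G$ is directionally dense and $g(y;y-x)\ge0$ for all $y\in K\cap G$, then $g(x;v)\ge0$ for a dense set of $v\in K-x$. By continuity, $g(x;y-x)\ge0$ for all $y\in K$.

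## 5. Concluding Remarks

For convex sets with nonempty interior in $\mathbb R^n$, we found all possible Hausdorff and packing dimensions of segment-dense subsets, and the exact relation between dimension and integer smoothness for those carried by countably many manifolds. For example, countably many $C^1$ surfaces can be segment-dense in $\mathbb R^4$, while countably many $C^2$ surfaces cannot.

If segment density is to pass to every convex constraint set of dimension at least $s$, the least packing dimension is $n-(s+1)/2$. It rises from $(n-1)/2$ for full-dimensional constraints to $n-1$ when segments are allowed.

These results concern the sets on which dense pseudomonotonicity is assumed. We do not claim that there are maps which are pseudomonotone only on such small sets.
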